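\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Simplifying the Uniqueness Analysis of \textit{DiffTry} via a Comparison Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\textit{DiffTry}, due to Lavi, Tavori, Levy and Bremler-Barr, prioritizes microservice requests by giving each of $P$ classes its own retry budget. The resulting traffic equations are nonlinear. The central theorem about them gives two sufficient conditions for a unique solution. Its proof differentiates an implicit function, joins the estimates across load regions, and constructs a weighted norm.

We replace these steps by one comparison: at a higher utilization, each class succeeds no more often, while the total throughput is no smaller. This proves uniqueness, and convergence of the fixed-point iteration, in each of three cases: $P\ge2$ and the column sums of the routing matrix are below $1/(P-1)$; its row sums are below $1/2$; or the network is open and routing is class-independent. The last case was previously limited to $P\le2$. The proof covers both the fluid and the $M/M/1/m$ rejection models.

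These cases include the whole original theorem when its matrix norm is the one its proof requires. If the norm is instead read as the largest row sum, they include everything except the first condition at $P=2$. We show that this remaining assertion is false, and that $1/2$ cannot be increased.
\end{abstract}

\section{Introduction}

An overloaded microservice has to reject part of its traffic, and operators care which part. Under \textit{DiffTry}~\cite{difftry}, valuable requests are allowed more attempts than others, so fewer of them are lost. To predict the losses in a network, one solves a set of traffic equations in which the output of every service feeds the inputs of other services. If the network has cycles, the prediction is useful only once we know that the equations single out one solution.

This is the subject of the uniqueness theorem of Lavi \emph{et al.}~\cite[Thm.~2]{difftry}, which we take to be their main theorem. For an open network with $P$ classes and routing matrix $F$, it asserts that there is exactly one nonnegative solution if either
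\begin{enumerate}
\item[(U1)] $\|F\|_\infty<1/(P-1)$, or
\item[(U2)] all classes are routed alike, and $P\le2$.
\end{enumerate}

The norm in (U1) has two readings. Rates are row vectors in~\cite{difftry}, and the proof there uses $\|vF\|_\infty\le\|v\|_\infty\|F\|_\infty$. This makes $\|F\|_\infty$ the largest \emph{column} sum of $F$. The discussion following that theorem takes it to be the largest \emph{row} sum. We settle both readings.

\subsection{The Comparison Argument}

Offer two different inputs to one service, and move from the one that causes the lower utilization to the other. No success probability goes up, so a class can gain in output at most what it gained in input. Total throughput does not go down, so the losses in output add up to at most the gains. Thus the gains in input bound the entire change in output. This is all that the uniqueness proof needs to know about a service.

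\subsection{Main Contributions: Proof and Results}

After recalling the model (Sec.~\ref{sec:model}), we turn the comparison into Lemma~\ref{lem:node} (Sec.~\ref{sec:single}) and deduce uniqueness in Thm.~\ref{thm:unique} (Sec.~\ref{sec:unique}). These two short proofs, with Banach's fixed-point theorem, form the complete argument. It takes no derivatives, does not distinguish overload from no overload, and uses no weights.

Thm.~\ref{thm:unique} gives (U2) for every $P$, gives (U1) for column sums, and gives (U1) for row sums whenever $P\ne2$. For row sums it requires only the bound $1/2$, whatever the number of classes. It applies to any continuous rejection model in which rejection probability and throughput are nondecreasing in the utilization. The one assertion we do not prove, (U1) for row sums at $P=2$, is refuted in Sec.~\ref{sec:sharp}.

For completeness we also treat the other two theorems of~\cite{difftry}; neither is needed for uniqueness. Existence follows from Brouwer's theorem (Sec.~\ref{sec:exist}). Monotonicity in the retry budgets follows from the same comparison, for two classes and convergent iterations (Sec.~\ref{sec:mono}). Both restrictions are absent from~\cite[Thm.~3]{difftry}, and Sec.~\ref{sec:limits} shows that neither can be dropped. Sec.~\ref{sec:conclusion} concludes.

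\section{Related Work}

The closest work is~\cite{difftry}, which contains the only earlier proof of the uniqueness theorem that we know of. From it we take the model, the fixed-point map and the plan of applying Banach's theorem. The Lipschitz constants $P-1$ and $2$ in Lemma~\ref{lem:node} also appear there, as bounds on a Jacobian in the fluid model. We contribute their derivation by comparison, and a norm in which the constant is $1$ for every $P$.

With one class, the fluid equations reduce to those of Goodman and Massey~\cite{goodman}. Fleuren \emph{et al.}~\cite{fleuren} characterize when these have a unique solution, by summing over the nodes at which one solution exceeds another. Bounding positive parts and then invoking a balance of totals is the idea behind the Crandall--Tartar lemma~\cite{crandall}, and a related contraction principle is used for flow networks in~\cite{como}. Our lemma borrows this idea. Those results concern order-preserving systems and do not apply directly here, since more input in one class can lower the output of another. For a single-class loss system with retries, Cuesta \emph{et al.}~\cite{cuesta} prove uniqueness of the blocking probability by differentiating the Erlang formula.

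Multiple steady solutions are known in other multiclass fluid networks~\cite{khanin}. Our first counterexample reverses the priorities between two nodes, a device familiar from the networks of Kumar and Seidman~\cite{kumar} and Rybko and Stolyar~\cite{rybko}.

\section{\textit{DiffTry}: Operation and Model}\label{sec:model}

\subsection{A Single Service}

A service has capacity $\mu>0$ and integer retry budgets $k_1,\dots,k_P\ge0$. At utilization $\rho$, which counts retries, it rejects an attempt with probability $\bar s(\rho)\in[0,1]$. We assume throughout that
\begin{equation}\label{eq:assume}
\begin{gathered}
\bar s(\rho)\ \text{ and }\ \rho\,(1-\bar s(\rho))\\
\text{are continuous and nondecreasing on }[0,\infty).
\end{gathered}
\end{equation}
For input rates $x=(x_1,\dots,x_P)\ge0$, the utilization solves
\begin{equation}\label{eq:rho}
\mu\rho=\sum_{p=1}^P x_p\sum_{n=0}^{k_p}\bar s(\rho)^n .
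\end{equation}
A solution exists because the right side is continuous, nonnegative and bounded in $\rho$. The output rate of class $p$ is
\begin{equation}\label{eq:out}
y_p=S_p\,x_p,\qquad S_p=1-\bar s(\rho)^{k_p+1}.
\end{equation}
Multiplying \eqref{eq:rho} by $1-\bar s(\rho)$ gives the total throughput,
\begin{equation}\label{eq:total}
\sum_p y_p=\mu\rho\,(1-\bar s(\rho)).
\end{equation}

The proof in~\cite{difftry} treats the \emph{fluid model}, in which $\bar s=0$ for $\rho\le1$ and $\bar s=1-1/\rho$ for $\rho>1$. Here $\rho(1-\bar s)=\min(\rho,1)$, so \eqref{eq:assume} holds. It also holds for the two refinements in~\cite[Sec.~IV-B]{difftry}. For $M/M/1/m$, put $Z=1+\rho+\dots+\rho^m$; then $\bar s=\rho^m/Z$ and $\rho(1-\bar s)=1-1/Z$ are both nondecreasing. The combined model continues these two functions beyond $\rho=1$ as $\max(1-1/\rho,\bar s(1))$ and $\min(1,\rho(1-\bar s(1)))$.

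\subsection{A Network of Services}

There are $N$ nodes, each with its own capacity, budgets $k_i^{(p)}$ and rejection function. Class $p$ arrives at node $i$ from outside at rate $\gamma_i^{(p)}\ge0$. A fraction $f_{i,j}^{(p)}\ge0$ of its output at $i$ goes on to $j$, where $\sum_j f_{i,j}^{(p)}\le1$. These fractions form the $NP\times NP$ routing matrix $F$, which has one diagonal block per class. The network is \emph{open} if $F$ has spectral radius below $1$, that is, if $F^t\to0$. This is a standing assumption in~\cite{difftry}.

Let $\lambda\in\mathbb R_+^{NP}$ be the row vector of input rates, and let $\lambda_i\in\mathbb R_+^P$ be its part at node $i$. Applying \eqref{eq:out} at every node gives the output vector $\varphi(\lambda)$. The traffic equations \cite[Eqs.~(8)--(9)]{difftry} are
\begin{equation}\label{eq:traffic}
\lambda=T(\lambda),\qquad T(\lambda):=\gamma+\varphi(\lambda)F .
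\end{equation}
A \emph{solution} always means a nonnegative one.

\section{Analysis of a Single Service}\label{sec:single}

Write $z^\pm=\max(\pm z,0)$. Besides $\ell_1$ and $\ell_\infty$, we use
\[
\|v\|_*:=\max_{A\subseteq\{1,\dots,P\}}\Big|\sum_{p\in A}v_p\Big|
=\max\Big(\sum_p v_p^+,\ \sum_p v_p^-\Big).
\]
The first expression shows that this is a norm on $\mathbb R^P$. The second shows that $\|v\|_*\le\|v\|_1\le2\|v\|_*$.

\begin{lemma}[Comparison of two inputs]\label{lem:node}
Let inputs $x,x'$ to a service satisfying \eqref{eq:assume} produce outputs $y,y'$. Put $d=x-x'$ and $e=y-y'$. Then
\[
\|e\|_*\le\|d\|_*,\qquad \|e\|_1\le2\|d\|_1,
\]
and, if $P\ge2$, also $\|e\|_\infty\le(P-1)\|d\|_\infty$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
By symmetry, assume that the utilizations satisfy $\rho\ge\rho'$. Then $0\le S_p\le S_p'\le1$, and $\sum_p y_p\ge\sum_p y_p'$ by \eqref{eq:total}. Therefore
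\[
e_p=S_px_p-S_p'x_p'\le S_pd_p\le d_p^+,
\qquad \sum_p e_p\ge0 .
\]
It follows that $\|e\|_*=\sum_p e_p^+\le\sum_p d_p^+\le\|d\|_*$, and hence $\|e\|_1\le2\|e\|_*\le2\|d\|_1$. Finally, $e_p\le\|d\|_\infty$ and $-e_p\le\sum_{q\ne p}e_q\le(P-1)\|d\|_\infty$.
\end{proof}

The proof allows any solutions $\rho,\rho'$ of \eqref{eq:rho}. Taking $x=x'$ thus shows that the output does not depend on this choice. So $\varphi$ is well defined, and by the lemma it is continuous.

\section{Analysis of a General Network}

\subsection{Existence of a Solution}\label{sec:exist}

\begin{theorem}[{\cite[Thm.~1]{difftry}}]\label{thm:exist}
If the linear equations $\bar\lambda=\gamma+\bar\lambda F$ have a solution $\bar\lambda\ge0$, then \eqref{eq:traffic} has a solution.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Since $0\le\varphi(\lambda)\le\lambda$, the continuous map $T$ sends the box $\{0\le\lambda\le\bar\lambda\}$ into itself. By Brouwer's theorem it has a fixed point there.
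\end{proof}

\subsection{Uniqueness of the Solution}\label{sec:unique}

Denote the largest column sum and row sum of $F$ by
\[
c(F)=\max_{j,p}\sum_i f_{i,j}^{(p)},\qquad
r(F)=\max_{i,p}\sum_j f_{i,j}^{(p)} .
\]

\begin{theorem}[Uniqueness and convergence]\label{thm:unique}
Let every node satisfy \eqref{eq:assume}, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $P\ge2$ and $c(F)<1/(P-1)$.
\item[(b)] $r(F)<1/2$.
\item[(c)] The network is open, and all classes have the same $N\times N$ routing matrix $\hat F=(f_{i,j})$.
\end{enumerate}
Then \eqref{eq:traffic} has exactly one solution, and the iteration $\lambda(t+1)=T(\lambda(t))$ converges to it from every $\lambda(0)\ge0$.
\end{theorem}

Condition (a) is (U1) for column sums. Condition (b) contains (U1) for row sums when $P\ge3$. Condition (c) contains (U2), and also (U1) for $P=1$.

We use Banach's theorem in its usual form for powers. If $T$ maps a nonempty complete metric space into itself and some power $T^n$ is a strict contraction, then $T$ has exactly one fixed point, and every orbit converges to it.

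\begin{proof}[\textbf{Proof}]
The map $T$ sends $\mathbb R_+^{NP}$ into itself. Given $\lambda,\lambda'\ge0$, put $D=\lambda-\lambda'$ and $E=\varphi(\lambda)-\varphi(\lambda')$, so that $T(\lambda)-T(\lambda')=EF$. We apply Lemma~\ref{lem:node} at every node.

\textit{Condition (a).} $T$ is a strict contraction, because
\[
\|EF\|_\infty\le c(F)\|E\|_\infty\le(P-1)\,c(F)\|D\|_\infty .
\]

\textit{Condition (b).} $T$ is a strict contraction, because
\[
\|EF\|_1\le r(F)\|E\|_1\le2\,r(F)\|D\|_1 .
\]

\textit{Condition (c).} At each node $j$,
\[
\|(EF)_j\|_*=\Big\|\sum_i f_{i,j}E_i\Big\|_*\le\sum_i\|D_i\|_*\,f_{i,j} .
\]
Iterating this inequality gives
\[
\big\|\big(T^n(\lambda)-T^n(\lambda')\big)_j\big\|_*
\le\sum_i\|D_i\|_*\,(\hat F^n)_{i,j}.
\]
Since $\hat F^n\to0$, for some $n$ all row sums of $\hat F^n$ are below $1$. Summing over $j$ shows that this $T^n$ is a strict contraction in the norm $\sum_i\|D_i\|_*$.
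\end{proof}

\subsection{Monotonicity for Two Classes}\label{sec:mono}

\begin{definition}[Dominance~\cite{difftry}]
For vectors of rates or budgets, $v\ge_p w$ means that $v\ge w$ in the coordinates of class $p$ and $v\le w$ in all other coordinates.
\end{definition}

Let $\Gamma_p=\sum_i\varphi(\lambda)_i^{(p)}\big(1-\sum_j f_{i,j}^{(p)}\big)$ be the completion rate of class $p$. We compare two systems that differ only in their budgets, and mark the quantities of the second with a prime.

\begin{theorem}[Two-class monotonicity]\label{thm:mono}
Let $P=2$, $k\ge_p k'$ and $\lambda(0)\ge_p\lambda'(0)$. At every step of the two iterations,
\begin{equation}\label{eq:dom}
\lambda\ge_p\lambda',\qquad
\varphi(\lambda)\ge_p\varphi'(\lambda'),\qquad
\Gamma\ge_p\Gamma' .
\end{equation}
If both iterations converge, as they do under Thm.~\ref{thm:unique}, their limits are solutions that satisfy \eqref{eq:dom}.
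\end{theorem}

\begin{proof}[\textbf{Proof}]
Take $p=1$, suppose that $\lambda\ge_1\lambda'$, and compare the two utilizations at a node.

If $\rho\ge\rho'$, class $2$ has no more input, no more retries and no smaller rejection probability than in the primed system. Its output is therefore no larger. By \eqref{eq:total} the total output is no smaller, so the output of class $1$ is no smaller. If $\rho\le\rho'$, then in the same way class $1$ has no smaller output and the total is no larger, so class $2$ has no larger output.

Thus $\varphi(\lambda)\ge_1\varphi'(\lambda')$. Both $T$ and $\Gamma$ combine outputs within each class with nonnegative coefficients, so \eqref{eq:dom} follows by induction. The statement about limits follows by continuity.
\end{proof}

\section{Examination of the Remaining Cases}

All examples in this section use the fluid model and can be checked by the following rule. A node whose total input is at most $\mu$ rejects nothing. If instead $\sum_p x_p(1-z^{k_p+1})=\mu$ for some $z\in(0,1)$, then $\rho=1/(1-z)$ solves \eqref{eq:rho}, and $\bar s=z$.

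\subsection{Row Sums Above One Half}\label{sec:sharp}

\begin{proposition}\label{prop:two}
For every $r\in(1/2,1)$, there is a fluid network with two nodes and two classes, with every row sum of $F$ equal to $r$, for which \eqref{eq:traffic} has at least two solutions.
\end{proposition}

\begin{proof}[\textbf{Proof}]
After service at either node, class $p$ goes to node $p$ with probability $r$ and otherwise leaves. It has one retry at node $p$. At the other node it has no retries, and it enters there from outside at rate $1$. Set
\[
z=(2r-1)(1-r),\qquad S=1-z^2,
\]
\[
a=\frac{r}{1-rS},\qquad b=\frac{r(1-z)}{1-r},
\]
and give both nodes capacity $\mu=aS+1-z$. We check that $\lambda_1=(a,1)$, $\lambda_2=(1,b)$ is a solution.

Node $1$ has $\bar s=z$ and output $(aS,1-z)$. Since $(1-r)aS=r-az^2$ and $a\le1/(1-r)$,
\[
(1-r)(\mu-1-b)=z\,(2r-1-az)\ge0 .
\]
So node $2$ rejects nothing, and its output is $(1,b)$. The traffic equations reduce to $a=r(aS+1)$ and $b=r(1-z+b)$, which hold by the choice of $a$ and $b$.

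Exchanging the nodes and the classes together leaves the network unchanged. This gives another solution, in which node~$2$ is the overloaded one.
\end{proof}

For a variant with integer rates, take $r=4/5$, three retries in place of one, external rates $10$ and capacities $35$. The inputs $(32,10)$ and $(10,20)$ have rejection probabilities $1/2$ and $0$, and outputs $(30,5)$ and $(10,20)$. They form a solution, because $\frac45(30+10)=32$ and $\frac45(5+20)=20$. Its mirror image is a second solution.

\begin{remark}[The same budgets at every node]
The row-sum reading of (U1) fails even if both nodes use budgets $(k,0)$. Take the routing of Proposition~\ref{prop:two} with $r=9/10$, except that class $2$ always leaves after node $2$. Put $u=2^{-k-1}$, $v=3^{-k-1}$ and
\[
g=\frac{1}{20(u-v)},\quad a=\frac{9g(1-v)}{1+9v},\quad a'=9g(1-u).
\]
Class $1$ enters node $2$ at rate $g$, and class $2$ enters node $1$ at rate $1$. The capacities are
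\begin{align*}
\mu_1&=a(1-v)+\tfrac23,\\
\mu_2&=g(1-v)+\tfrac25=g(1-u)+\tfrac9{20}.
\end{align*}
The inputs $(a,1)$, $(g,\frac35)$ form a solution, with $\bar s=\frac13$ at both nodes. The inputs $(a',1)$, $(g,\frac9{10})$ form another, with rejection probabilities $0$ and $\frac12$, provided that $a'+1\le\mu_1$. This holds for large $k$, since $gu\to\frac1{20}$, $gv\to0$ and
\[
\mu_1-a'-1=9gu+O(gv)-\tfrac13\ \longrightarrow\ \tfrac9{20}-\tfrac13>0 .
\]
\end{remark}

\subsection{The Restrictions in the Monotonicity Theorem}\label{sec:limits}

\subsubsection{Convergence can fail}
Take two copies of the network in Proposition~\ref{prop:two}, and redirect every internal transition to the corresponding node of the other copy. All row sums still equal $r<1$. Start one copy at the first solution and the other copy at the second. Each application of $T$ exchanges the two, so the iteration has period two. Convergence from arbitrary initial loads therefore needs a hypothesis, even for $P=2$.

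\subsubsection{Dominance can fail for three classes}
Classes $1$ and $2$ each enter node $1$, of capacity $10$, at rate $8$. Class $1$ then leaves. Class $2$ continues to node $2$, of capacity $8$, which class $3$ enters at rate $4$. All traffic leaves after node $2$.

With no retries, node $1$ outputs $5$ of each of its classes, so $\Gamma_3=8\cdot4/9<4$. Now give class $1$ one retry. Node $1$ then has $\bar s=1/2$ and outputs $6$ and $4$. Node $2$ rejects nothing, and $\Gamma_3=4$. Favoring class $1$ has helped class $3$, contrary to $\Gamma\ge_1\Gamma'$. The network is acyclic, so both iterations converge to these solutions from any start.

\section{Conclusions}\label{sec:conclusion}

Uniqueness under the conditions of Thm.~\ref{thm:unique} rests on two facts about a service: its rejection probability and its throughput are both nondecreasing in its utilization. Together they make the service nonexpansive in the norm $\|\cdot\|_*$ and give the two Lipschitz bounds of~\cite{difftry} without calculus. For open networks with class-independent routing, the number of classes plays no role. For class-dependent routing, row sums below $1/2$ guarantee uniqueness, and no larger constant does.

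\end{document}
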